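\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\renewcommand{\Re}{\mathrm{Re}\,}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Controller Order Needed for a Prescribed Decay Rate\\
in Large Plants with Random Residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many states must a linear controller have to give a single-input
single-output plant of order $n$ a prescribed decay rate? We answer this
question asymptotically for plants whose poles are bounded and polynomially
separated, and whose residues are polynomially bounded and carry a random
perturbation, which may be polynomially small. With high probability, the
least order equals the least degree of a stable notch filter for the slow
poles, up to $O(\sqrt n\log^{3/2}n)$ states and an arbitrarily small fixed
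change in the rate. This degree depends on the poles alone. We evaluate it
for plants with independent Gaussian state-space data. Up to $o(n)$, such a
plant needs two states for each pole that is too slow, or $n$ states if that
is fewer.
\end{abstract}

\section{Problem Statement}

We consider a real plant with simple poles,
\[
P(s)=\frac{b(s)}{a(s)}=\sum_{j=1}^n\frac{r_j}{s-\lambda_j},
\qquad a(s)=\prod_{j=1}^n(s-\lambda_j),
\]
so that $b(\lambda_j)=r_ja'(\lambda_j)$. A controller of order $m$ is a
quotient $y/x$ of real polynomials, with $x$ monic of degree $m$ and
$\deg y\le m$. The closed-loop polynomial is $p=ax+by$, and its abscissa
$\alpha(p)$ is the largest real part of its roots. We study
\[
m^*(\sigma)=\min\{m:\ \alpha(p)<\sigma\text{ for some controller of order }m\}.
\]
Knowing this function is the same as knowing the best decay rate at every
order. The least order of a stabilizing controller is $m^*(0)$.

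If $a$ and $b$ are coprime, order $n-1$ allows arbitrary pole placement
\cite{BP}. At a lower order $m$, the coefficients of $p$ are subject to
$n-1-m$ affine constraints. Henrion and Overton \cite{HO} studied the
two-mass-spring plant, for which $n=4$. They showed that clustering all the
closed-loop poles at one point is locally optimal for $m=2$. Blondel,
G\"urb\"uzbalaban, Megretski and Overton \cite{BGMO} found the global optimum
whenever there is one constraint, that is, for $m=n-2$. For several
constraints, Eaton et al.\ \cite{EGGO} bounded the number of inactive roots
of some minimizer of the root radius, which does not give the optimal value.
The related problem of static output feedback stabilization is NP-hard
\cite{ACNT,Lof}. We know of no earlier determination of $m^*$ for a general
class of plants when $m$ and $n-m$ are both large.

We treat this regime in the manner of smoothed analysis \cite{ST}. Fix
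$\kappa\ge1$ and assume the following.
\begin{itemize}
\item[(A1)] The set of poles $\Lambda$ lies in the disc $|s|\le2$, and
$|\lambda_i-\lambda_j|\ge n^{-\kappa}$ for $i\ne j$.
\item[(A2)] Let $\xi_1,\dots,\xi_n$ be the residues at the real poles
together with the real and imaginary parts of the residues at the poles in
the upper half-plane. The vector $\xi$ is random and has a density. The
conditional density of each $\xi_i$ given the others is at most $n^\kappa$,
and $\max|\xi_i|\le n^\kappa$ with probability at least $1-1/n$.
\end{itemize}
For example, one may start from any residues of modulus at most $n^\kappa/2$
and add to each $\xi_i$ independent uniform noise of amplitude $n^{-\kappa}$.

A \emph{notch filter at level $\sigma$} is a real rational function $R=f/h$,
where all roots of $h$ lie in $\Re s<\sigma$ and outside $\Lambda$, such that
\begin{equation}\label{notch}
\begin{array}{ll}
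R(\lambda_j)=0\ \text{ and }\ |R'(\lambda_j)|\ge1
 &\text{if }\Re\lambda_j\ge\sigma,\\[2pt]
|R(\lambda_j)|\le1&\text{if }\Re\lambda_j<\sigma.
\end{array}
\end{equation}
Thus $R$ has a sharp notch at each slow pole and does not amplify the fast
ones. Its degree is $\max(\deg f,\deg h)$. Let $\nu(\sigma)\le n$ be the least
such degree, a number that does not involve the residues. Our main result is
that under (A1) and (A2), for fixed $\sigma$ and $\varepsilon>0$,
\begin{equation}\label{main}
\nu(\sigma+\varepsilon)-O\big(\sqrt n\log^{3/2}n\big)\ \le\ m^*(\sigma)\ \le\
\nu(\sigma-\varepsilon)+O(\log n)
\end{equation}
with probability $1-O(1/n)$. For a plant with independent Gaussian
state-space matrices we deduce that, in probability,
\begin{equation}\label{two}
m^*(\sigma)=\min\big\{n,\ 2\,\#\{j:\Re\lambda_j\ge\sigma\}\big\}+o(n).
\end{equation}
A controller of order $m$ has $2m+1$ parameters, but on such a plant it can
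remove only about the $m/2$ slowest poles. In particular, stabilization
requires $n-o(n)$ states.

Section \ref{filters} records a property of notch filters.
Section \ref{design} proves the upper bound in (\ref{main}) by constructing a
controller, and Section \ref{cert} proves the lower bound.
Section \ref{gauss} establishes (\ref{two}). Section \ref{cluster} returns to
root clustering and discusses fragility, and Section \ref{concl} concludes.

Throughout, $n$ is large. The positive constants $c$, $C$ and those implied
by $O(\cdot)$ depend only on $\kappa$, $\sigma$ and $\varepsilon$. By (A2),
with probability $1-O(1/n)$,
\begin{equation}\label{res}
n^{-\kappa-2}\le|r_j|\le2n^\kappa\quad\text{for all }j,
\end{equation}
and we restrict attention to this event.

\section{Notch Filters}\label{filters}

We say that $R$ is a notch filter \emph{with error $E\ge0$} if (\ref{notch})
holds with the weaker bounds $|R'(\lambda_j)|\ge e^{-E}$ and
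$|R(\lambda_j)|\le e^{E}$. An error can be exchanged for a small change of
level.

\begin{lemma}\label{amp}
Let $f/h$ be a notch filter of degree $d$ at level $\sigma$ with error $E$.
Then there is a notch filter at level $\sigma+\varepsilon$, without error,
with denominator $h$ and degree at most $d+O(E+1)$. Moreover, for each integer
$t\ge0$ and each $i$ with $\Re\lambda_i\ge\sigma+\varepsilon$, there is a
polynomial $F_i$ of degree less than $d+t$ such that
\[
|(F_i/h)(\lambda_i)|\ge e^{ct-2E},\qquad
|(F_i/h)(\lambda_j)|\le n^\kappa\quad(j\ne i).
\]
\end{lemma}

\begin{proof}
Choose $T\ge2+|\sigma|$ with $(T+\sigma)\varepsilon\ge4$, and let
$g(s)=(s+T)/(T+\sigma+\varepsilon/2)$. Then $|g|\le1$ at the poles with real
part less than $\sigma$, and $|g|\ge e^c$ at those with real part at least
$\sigma+\varepsilon$. At the remaining poles $f$ vanishes. The new filter is
$e^{-E}g^tf/h$ with $t=\lceil2E/c\rceil$. For the second assertion take
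$F_i=e^{-E}g^tf/(s-\lambda_i)$.
\end{proof}

\section{Controller Design}\label{design}

\begin{theorem}\label{upper}
Assume (A1) and (A2), and fix a notch filter $f/h$ of degree $d$ at level
$\sigma-2\varepsilon$. With probability $1-O(1/n)$, some controller of order
at most $d+O(\log n)$ gives $\alpha(p)<\sigma$. Hence the upper bound in
(\ref{main}) holds with this probability.
\end{theorem}

The rest of this section proves the theorem. We assign nearly $2m+1$
closed-loop poles, including each root of $h$ twice, and show that the other
closed-loop poles can be kept in $\Re s<\sigma$.

Let $t=\lceil C_1\log n\rceil$ and $t'=\lceil C_2\log n\rceil\ge t$, where
$C_1$ and then $C_2$ will be chosen large. Put $m=d+t'$ and $k=n-1-m$. If
$k\le0$ we use arbitrary pole placement at order $n-1$, so suppose that
$k\ge1$. With $T=|\sigma|+3$, set
\[
u=(s-\sigma+T)^t,\qquad v=(s-\sigma-T)^t,\qquad \omega=h^2(1+s/n^2)^l,
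\]
where $l$ is chosen so that $\deg\omega=2m+1-t$. For $\Re s\ge\sigma$ we have
$u\ne0$ and $|v|\le|u|$. At all poles $1\le|u|,|v|\le e^{Ct}$, and at those
with real part less than $\sigma-\varepsilon$ we have $|u/v|\le e^{-ct}$.
Define weights and an inner product on polynomials of degree at most $k$ by
\[
w_j=\frac{\omega(\lambda_j)v(\lambda_j)}{a'(\lambda_j)^2},\qquad
\langle\phi,\psi\rangle=\sum_j|w_j|\,\phi(\lambda_j)\overline{\psi(\lambda_j)}.
\]
We use the same norm for any function on $\Lambda$.

\medskip\noindent\emph{Step 1: the slow poles carry little weight.}
Let $\deg\psi\le k$ and $\Re\lambda_i\ge\sigma-\varepsilon$. Take $F_i$ from
Lemma \ref{amp} with exponent $t'$. Since $\deg(F_i\psi)\le n-2$, we have
$\sum_j(F_i\psi/a')(\lambda_j)=0$, and so
\[
|(h\psi/a')(\lambda_i)|\le n^\kappa e^{-ct'}\sum_j|(h\psi/a')(\lambda_j)|.
\]
Also $|w_j|^{1/2}=e^{O(t)}|(h/a')(\lambda_j)|$. For any given constant $C_3$,
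a large $C_2$ therefore ensures that
\begin{equation}\label{light}
\sum_{\Re\lambda_i\ge\sigma-\varepsilon}|w_i||\psi(\lambda_i)|^2
\le e^{-2C_3t}\|\psi\|^2 .
\end{equation}

Let $q$ be the monic orthogonal polynomial of degree $k$, which is real. By
(\ref{light}) with $C_3$ large,
\begin{equation}\label{small}
\|qu/v\|\le2e^{-ct}\|q\|.
\end{equation}
We claim also that
\begin{equation}\label{point}
|\phi(s)|\,\|q\|\le\frac4\varepsilon\,|q(s)|\,\|\phi\|
\qquad(\deg\phi<k,\ \Re s\ge\sigma).
\end{equation}
Indeed, define $\psi$, of degree less than $k$, by
$(s-z)\psi(z)=q(s)\phi(z)-\phi(s)q(z)$. By (\ref{light}),
$\Re\langle(s-z)\psi,\psi\rangle\ge\frac\varepsilon2\|\psi\|^2$. Taking the
inner product of the defining identity with $\psi$ gives
$\|\psi\|\le\frac2\varepsilon|q(s)|\|\phi\|$. Taking it with $q$ gives
$|\phi(s)|\|q\|\le\|z\psi\|\le2\|\psi\|$. This proves (\ref{point}). The case
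$\phi=1$ shows that $q$ has no root in $\Re s\ge\sigma$.

\medskip\noindent\emph{Step 2: a random matrix is invertible.}
Let $\psi_1,\dots,\psi_k$ be an orthonormal basis of the polynomials of
degree less than $k$. Put $V_{ji}=\sqrt{w_j}\,\psi_i(\lambda_j)$, so that
$V^*V=I$, and let
\[
M=V^T\mathrm{diag}(1/r_j)\,V.
\]
We show that $\|M^{-1}\|\le n^{C_0}$ with probability $1-O(1/n)$, where $C_0$
depends only on $\kappa$.

By the Cauchy--Binet formula, $H=r_1\cdots r_n\det M$ is a nonzero polynomial
of degree at most one in each $r_j$. It is therefore a nonzero polynomial of
degree at most two in each $\xi_i$. The logarithmic derivative of a
univariate polynomial of degree at most two can exceed $n^{\kappa+3}$ in
modulus only within distance $2n^{-\kappa-3}$ of a root. By (A2) and a union
bound, with probability $1-O(1/n)$ we have $H\ne0$ and
\[
|\partial_{\xi_i}H|\le n^{\kappa+3}|H|,\qquad
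|\partial_{\xi_j}\partial_{\xi_i}H|\le n^{\kappa+3}|\partial_{\xi_i}H|
\quad\text{for all }i,j.
\]
By (\ref{res}), the first and second derivatives of $\det M$ with respect to
the variables $1/r_j$ are then at most $n^{C}|\det M|$, with $C$ depending
only on $\kappa$. In terms of $G=VM^{-1}V^T$, the first derivatives are
$G_{jj}\det M$ and the mixed second derivatives are
$(G_{ii}G_{jj}-G_{ij}^2)\det M$. So all entries of $G$ are polynomially
bounded, and the claim follows from $M^{-1}=V^*G\overline V$.

\medskip\noindent\emph{Step 3: the controller.}
By Step 2 there is a unique $\phi$ of degree less than $k$ such that
\begin{equation}\label{lin}
\sum_j\frac{w_j}{r_j}\Big(\frac{qu}{v}-\phi\Big)(\lambda_j)\,\psi(\lambda_j)=0
\quad\text{whenever }\deg\psi<k.
\end{equation}
By uniqueness it is real. By (\ref{res}) and (\ref{small}),
$\|\phi\|\le2n^{C_0+\kappa+2}e^{-ct}\|q\|$, which is at most
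$\frac\varepsilon8\|q\|$ for large $C_1$. Then (\ref{point}) gives
$|\phi|\le|q|/2$ in $\Re s\ge\sigma$. Consequently
\begin{equation}\label{pform}
p=\omega\,(uq-v\phi)
\end{equation}
has degree $n+m$ and satisfies $\alpha(p)<\sigma$.

Let $y$ be the polynomial of degree less than $n$ that agrees with $p/b$ on
$\Lambda$. Equation (\ref{lin}) says that $\sum_j(y\psi/a')(\lambda_j)=0$
whenever $\deg\psi<k$, which means that $\deg y\le n-1-k=m$. Finally,
$x=(p-by)/a$ is a real polynomial of degree exactly $m$. Dividing $x$ and $y$
by the leading coefficient of $x$ completes the proof. \qed

\section{Global Optimality Certificate}\label{cert}

We now show that no controller does much better, wherever it places the
closed-loop poles.

\begin{theorem}\label{lower}
Assume (A1) and (A2). With probability $1-O(1/n)$,
\[
\nu(\sigma+\varepsilon)\le m^*(\sigma)+O\big(\sqrt n\log^{3/2}n\big).
\]
\end{theorem}

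The proof has two parts. First, because $p/y$ takes random values on
$\Lambda$, some of its zeros and poles must be distributed almost exactly
like $\Lambda$. Second, this allows us to extract a notch filter as an
approximate square root of the closed-loop transfer function $ay/p$.

\subsection{The roots of $p$ and $y$ shadow the plant poles}

Put $\rho=n^{-\kappa-2}$. Call $(p,y)$ \emph{admissible} if $\deg p=n+m$ and
$\deg y=m$ for some $m<n$, and $p(\lambda_j)=b(\lambda_j)y(\lambda_j)\ne0$ for
all $j$. Roots are always counted with multiplicity. Define
\[
e_j=\sum_{y(\eta)=0}\log^+\frac{\rho}{|\lambda_j-\eta|}
   -\sum_{p(\zeta)=0}\log^+\frac{\rho}{|\lambda_j-\zeta|}.
\]

\begin{lemma}\label{shadow}
With probability $1-O(1/n)$, every admissible pair has a collection $Z$ of at
least $n-1$ roots, taken from those of $p$ and those of $y$, with the
following properties.
\begin{itemize}
\item[(i)] If $\varphi$ is a real function supported in $|s|\le2n^2$ with
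Lipschitz constant at most $n/\rho$, then
\[
\Big|\sum_{\Lambda}\varphi-\sum_{Z}\varphi\Big|\le
C\big(\sqrt{n\log n}\,\|\nabla\varphi\|_{L^2}+\|\varphi\|_\infty+1\big).
\]
\item[(ii)] If $y$ has exactly one root within distance $\rho$ of
$\lambda_j$, and this root is not in $Z$, then $e_j\le C\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho_0=\rho/n^2$. If every pole has a root of $py$ within distance
$\rho_0$, select one for each pole, taking a root of $y$ when possible. Then
(i) and (ii) are immediate.

Otherwise, relabel so that $\lambda_n$ has no such root, and write
$\hat s=1/(s-\lambda_n)$. The points $\hat\lambda_j$, $j<n$, satisfy
$1/4\le|\hat\lambda_j|\le n^\kappa$ and are $n^{-\kappa}/16$-separated. Let
$\hat p$ and $\hat y$ be the monic polynomials whose roots are the images of
those of $p$ and $y$. These images have modulus at most $1/\rho_0$, and
\begin{equation}\label{interp}
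\hat p(\hat\lambda_j)=\gamma_j\frac{r_j}{r_n}\,\hat y(\hat\lambda_j),\qquad
\gamma_j=\hat\lambda_j^{\,n}\frac{a'(\lambda_j)}{a'(\lambda_n)}\qquad(j<n).
\end{equation}
Let $\delta=n^{-A}$, where $A$ is large in terms of $\kappa$. Fix,
independently of $\xi$, a grid of $n^{O(1)}$ points that is
$\delta/n^6$-dense in $|z|\le2/\rho_0$ and stays at distance at least
$\delta/n^7$ from every $\hat\lambda_j$.

\medskip\noindent\emph{Step 1: rounding.}
We show that the roots of $\hat p$ and $\hat y$ can each be moved by at most
$12n^2\delta$, preserving (\ref{interp}), so that $2m+1$ of them lie on the
grid. The resulting polynomials may be complex.

We freeze roots at grid points one at a time. Suppose that at most $2m$ are
frozen, so that at least $n$ are free. Let $g_1$ and $g_2$ be the monic
factors of $\hat p$ and $\hat y$ formed by the free roots. The $n-1$ equations
(\ref{interp}) are linear and homogeneous in $(g_1,g_2)$. They therefore have
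a nonzero solution $(g_1',g_2')$ with $\deg g_i'<\deg g_i$. The functions
$\Phi_i=g_i'/g_i$ vanish at infinity.

Let $S(r)$ be the maximum of $|\Phi_1|$ and $|\Phi_2|$ over the points at
distance at least $r$ from all free roots. Apply Cauchy's formula on the
boundary of the union of the discs of radius $\delta/n^2$ about these roots,
of which there are at most $3n$. This gives $S(\delta)\le4S(\delta/n^2)/n$.

Let $|\Phi_i|$ attain $S(\delta/n^2)$ at a point of that boundary. On the
disc of radius $\delta/n^4$ about this point, $|g_i|$ is constant up to a
factor $1+O(1/n)$. By Bernstein's inequality for $g_i'$, this disc contains a
grid point $w$ with
\[
|\Phi_i(w)|\ge S(\delta/n^2)/3>S(\delta).
\]
Replace $(g_1,g_2)$ by $(g_1,g_2)-(g_1',g_2')/\Phi_i(w)$. The new $g_i$
vanishes at $w$, and we freeze this root. By Rouch\'e's theorem, each new
factor has as many roots as before in each component of the union of the
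$\delta$-discs about the free roots. So the roots move by at most $6n\delta$.
There are fewer than $2n$ such steps, which proves the claim.

Let $z_1,\dots,z_{n-1}$ be the final positions of the free roots, and let $Z$
consist of the corresponding original roots of $p$ and $y$.

\medskip\noindent\emph{Step 2: a volume bound.}
There are $n^{O(n)}$ choices for the distinguished pole, for $m$, and for the
frozen roots of $\hat p$ and of $\hat y$. Fix one choice. Then (\ref{interp})
is a system of $n-1$ equations for $z=(z_1,\dots,z_{n-1})$.

Almost surely, in every solution the $z_i$ are distinct from each other and
from the $\hat\lambda_j$. Indeed, if a free root equals $\hat\lambda_j$, then
both $\hat p$ and $\hat y$ have a free root there. If this happens at $l\ge1$
points, the other $n-1-l$ ratios $r_j/r_n$ are rational functions of
$n-1-2l$ parameters. If it never happens but two $z_i$ coincide, the $n-1$
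ratios are rational functions of $n-2$ parameters. In either case $\xi$ lies
in a proper algebraic set.

Let $X\subset\mathbb R^{3n-2}$ be the set of nondegenerate solutions
$(\xi,z)$ with $|z_i|<2/\rho_0$ and $\rho/2<|r_j|<3n^\kappa$. Logarithmic
differentiation of (\ref{interp}) gives
\begin{equation}\label{diff}
\sum_i\frac{\pm\,dz_i}{z_i-\hat\lambda_j}=\frac{dr_j}{r_j}-\frac{dr_n}{r_n},
\end{equation}
where the sign depends only on $i$. The Cauchy matrix
$K=\big(1/(z_i-\hat\lambda_j)\big)$ is invertible. Hence $X$ is an
$n$-dimensional manifold, and is locally a graph over $\xi$.

By the area formula, the volume of $X$ is at most the sum of the volumes of
its projections onto the coordinate $n$-planes, counted with multiplicity.
There are at most $8^n$ such planes. The regular points in a fibre of a
projection are nonsingular solutions of $2n-2$ real equations of degree at
most $n$ in $2n-2$ unknowns. By B\'ezout's inequality there are at most
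$n^{2n}$ of them. Thus $\mathrm{vol}(X)\le n^{O(n)}$.

Let $D$ be the real derivative of $z$ with respect to $\xi$. The volume
element of $X$ is $J\,d\xi$, where $J^2=\det(I+D^TD)$ is the sum of the
squares of all minors of $D$. The set of $\xi$ over which some point of $X$
has $J>n^{Bn}$ therefore has measure at most $n^{O(n)-Bn}$. The density of
$\xi$ is at most $n^{\kappa n}$. For a large constant $B$, a union bound shows
that with probability at least $1-n^{-n}$ we have $J\le n^{Bn}$ at every
point of $X$, for all the choices simultaneously.

By (\ref{diff}), $K^{-1}$ is, up to signs, the product of
$\partial z/\partial\xi$ with a matrix whose entries are $O(n^\kappa)$. By
the Cauchy--Binet formula, all minors of $K^{-1}$ are at most $n^{O(n)}$ in
modulus. Jacobi's identity for complementary minors now gives
\begin{equation}\label{minors}
|\det K|\ge n^{-Cn}\,|\det K_0|
\end{equation}
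for every square submatrix $K_0$ of $K$, including the empty one, whose
determinant is $1$.

\medskip\noindent\emph{Step 3: proof of (i).}
Let $\vartheta_z$ be the uniform probability measure on the circle of radius
$\delta$ about $z$, and put
$\tau=\sum_{j<n}\vartheta_{\hat\lambda_j}-\sum_i\vartheta_{z_i}$. Let
$L(z,z')$ be the mean of the logarithm of the distance under
$\vartheta_z\otimes\vartheta_{z'}$. Then $L(z,z')\ge\log\max(|z-z'|,\delta)$,
with equality if $z=z'$ or $|z-z'|\ge2\delta$, and $L(z,z')\le\log(4\delta)$
if $|z-z'|<2\delta$. The logarithmic energy of $\tau$ is
$\mathcal E=2(n-1)\log(1/\delta)-2\Sigma$, where
\[
\Sigma=\sum_{i<i'}L(z_i,z_{i'})+\sum_{j<j'}L(\hat\lambda_j,\hat\lambda_{j'})
-\sum_{i,j}L(z_i,\hat\lambda_j).
\]
By Cauchy's determinant formula, the same expression with $\log|z-z'|$ in
place of $L(z,z')$ equals $\log|\det K|$.

Only pairs $(z_i,\hat\lambda_j)$ at distance less than $2\delta$ can make
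$\Sigma$ smaller than $\log|\det K|$. Call $j$ occupied if it occurs in such a
pair, and let $d_j$ be the distance from $\hat\lambda_j$ to the nearest $z_i$.
This nearest root causes a loss of at most $\log(1/d_j)$. Another root, at
distance $d<2\delta$ from $\hat\lambda_j$, causes a loss of at most
$\log(4\delta/d)$. However, it lies within $2d$ of the nearest root, and that
pair contributes a gain of at least $\log(\delta/2d)$. Hence
\[
\Sigma\ge\log|\det K|-\sum_{j\text{ occupied}}\log(1/d_j)-O(n).
\]
The submatrix $K_0$ formed by the occupied $j$ and their nearest roots is
strongly diagonally dominant, and $|\det K_0|\ge2^{-n}\prod d_j^{-1}$. By
(\ref{minors}), $\Sigma\ge-Cn\log n$, so $\mathcal E=O(n\log n)$.

Since $\tau$ has total mass zero, its logarithmic potential has Dirichlet
integral $2\pi\mathcal E$. Put $\hat\varphi(z)=\varphi(\lambda_n+1/z)$.
Integration by parts and the conformal invariance of the Dirichlet integral
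give
\[
\Big|\int\hat\varphi\,d\tau\Big|\le
(\mathcal E/2\pi)^{1/2}\|\nabla\varphi\|_{L^2}.
\]
The Lipschitz constant of $\hat\varphi$ is $O(n^5/\rho)$. For large $A$,
shrinking the circles to their centres and undoing the rounding therefore
changes the integral by at most $1$. The omitted pole $\lambda_n$ contributes
at most $\|\varphi\|_\infty$. This proves (i).

\medskip\noindent\emph{Step 4: proof of (ii).}
The case $j=n$ is clear. For $j<n$,
\[
\log^+\frac\rho{|\lambda_j-s|}=\Psi_j(\hat s)-\log|\hat\lambda_j-\hat s|,
\qquad
\Psi_j(z)=\log\max\{|\hat\lambda_j-z|,\ \rho|\hat\lambda_jz|\},
\]
and $\Psi_j$ has Lipschitz constant $O(1/\rho)$. By (\ref{interp}), the terms
$\log|\hat\lambda_j-\hat s|$ make the same total contribution to $e_j$ before
and after rounding. So rounding changes $e_j$ by $O(1)$. After rounding, the
root named in (ii) lies on the grid and contributes $O(\log n)$. The other
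roots of $y$ contributed nothing before rounding, and contribute $O(1)$ in
total afterwards. The roots of $p$ make a nonpositive contribution.
\end{proof}

\subsection{From a controller to a notch filter}

We now prove Theorem \ref{lower}. Take a controller of order
$m=m^*(\sigma)<n$ with $\alpha(p)<\sigma$. After a small real perturbation of
$y$, the pair $(p,y)$ is admissible. Let $Z=Z_p+Z_y$ be given by
Lemma \ref{shadow}, and let $\mathcal P$ and $\mathcal Y$ be the collections
of all roots of $p$ and $y$. We regard these collections, and $\Lambda$, as
counting measures. Put $E=\sqrt n\log^{3/2}n$. For a signed measure $N$ write
\[
U_j(N)=\int\log\max(|\lambda_j-s|,\rho)\,dN(s).
\]
Below, ``const'' denotes a number that is independent of $j$. The function
$ay/p$ has derivative $1/r_j$ at $\lambda_j$, so by (\ref{res}),
\begin{equation}\label{U1}
U_j(\Lambda+\mathcal Y-\mathcal P)=\mathrm{const}+e_j+O(\log n).
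\end{equation}

Fix a smooth function $0\le\chi\le1$, supported in $|s|\le3$, which vanishes
for $\Re s\le\sigma+\varepsilon/4$ and equals $1$ when $|s|\le2$ and
$\Re s\ge\sigma+\varepsilon/2$. Let
\[
\ell_j(s)=\log\max(|\lambda_j-s|,\rho)-\log\max(|\lambda_j-s|,n^2).
\]
Then $\ell_j=O(\log n)$, and the subtracted term varies with $j$ by only
$O(n^{-2})$. Apply Lemma \ref{shadow}(i) to $\chi$ and to
$(\chi-\frac12)\ell_j$, whose gradients have $L^2$ norm $O(\log n)$. We obtain
\begin{equation}\label{U2}
\int\chi\,d(\Lambda-Z)=O(E),\qquad
U_j\big((\chi-\tfrac12)(\Lambda-Z)\big)=\mathrm{const}+O(E).
\end{equation}

Move each root that lies within distance $\rho$ of a plant pole onto that
pole, leaving the numbers $e_j$ as they were. By (A1) this changes the left
sides in (\ref{U1}) and (\ref{U2}) by $O(1)$. Since $\chi$ vanishes on
$\mathcal P$, the measure
\[
N=\tfrac12(\Lambda+\mathcal Y-\mathcal P)+(\chi-\tfrac12)(\Lambda-Z)
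\]
is the difference $N_+-N_-$ of the nonnegative measures
\[
N_+=\chi\Lambda+(1-\chi)Z_y+\tfrac12(\mathcal Y-Z_y),\qquad
N_-=\tfrac12(\mathcal P-Z_p).
\]
These measures have four properties.
\begin{itemize}
\item[(a)] Both have mass at most $m+O(E)$. This follows from (\ref{U2}),
$|Z_y|\le m$ and $|Z_p|\ge n-1-m$. Also, $N_-$ is supported in
$\Re s<\sigma+\rho$.
\item[(b)] $U_j(N)=\mathrm{const}+e_j/2+O(E)$, by (\ref{U1}) and (\ref{U2}).
\item[(c)] If $\Re\lambda_j\ge\sigma+\varepsilon/2$, then
$N_+(\{\lambda_j\})\ge1$ and $e_j\ge0$, because $\chi(\lambda_j)=1$ and $p$
has no root nearby.
\item[(d)] If $N_+(\{\lambda_j\})<1$, then $e_j\le C\log n$. Indeed,
$\mathcal Y$ then has mass at most one at $\lambda_j$ and $Z_y$ has none.
Either $e_j\le0$, or Lemma \ref{shadow}(ii) applies.
\end{itemize}

As $p$ and $y$ are real, $e_j$ takes the same value at conjugate poles. Hence
(a)--(d) persist when we average $N_\pm$ with their complex conjugates. Next,
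round the weight of each of the $O(n)$ atoms up or down to an integer, at
random and without bias. Conjugate atoms are rounded together, and all other
choices are independent. Apply Hoeffding's inequality to the two masses and
to the $n$ integrals $\int\ell_j\,dN$. For some outcome they all change by
$O(E)$. Weights that were at least one remain so, and thus (a)--(d) still
hold.

Let $f$ and $h$ be the real monic polynomials whose roots are given by $N_+$
and $N_-$. At each $\lambda_j$ keep one root of $f$, if there is any, and
move all other roots of $f$ and $h$ located there to $\lambda_j+\rho$. This
changes each $U_j(N)$ by $O(1)$. With $R=f/h$ we now have
\[
U_j(N)=
\begin{cases}
\log|R(\lambda_j)|&\text{if }f(\lambda_j)\ne0,\\
\log|R'(\lambda_j)|+\log\rho&\text{if }f(\lambda_j)=0.
\end{cases}
\]
By (a)--(d), a constant multiple of $R$ is a notch filter at level
$\sigma+\varepsilon/2$, with error $O(E)$ and degree at most $m+O(E)$.
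Lemma \ref{amp} completes the proof of Theorem \ref{lower}. \qed

\section{Gaussian Plants}\label{gauss}

Let $P(s)=\mathbf c^T(sI-\mathbf A)^{-1}\mathbf b$, where all entries are
independent real centred Gaussians. Those of the $n\times n$ matrix
$\mathbf A$ have variance $1/n$, and those of $\mathbf b$ and $\mathbf c$
have variance $1$. Define
\[
\theta(\sigma)=
\begin{cases}
1&\sigma\le0,\\
\frac2\pi\big(\arccos\sigma-\sigma\sqrt{1-\sigma^2}\big)&0<\sigma<1,\\
0&\sigma\ge1.
\end{cases}
\]
For $\sigma\ge0$ this is twice the fraction of the unit disc that lies to the
right of the line $\Re s=\sigma$.

\begin{theorem}\label{gaussthm}
For the Gaussian plant and every fixed $\sigma$, we have
$m^*(\sigma)/n\to\theta(\sigma)$ in probability. Consequently, if
$m/n\to\theta_0\in(0,1)$, the infimum of $\alpha(p)$ over controllers of order
$m$ converges in probability to the solution of $\theta(\sigma)=\theta_0$.
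\end{theorem}

The lower bound holds for more general pole distributions, so we begin with
it. Consider pole sets that satisfy (A1) and the following condition.
\begin{itemize}
\item[(A3)] The measures $\Lambda/n$ converge weakly to a measure $\mu$. For
some $\beta>0$, every disc of radius $r$ contains
$O(nr^\beta+n^{1-\beta})$ poles.
\end{itemize}
Write $U^\tau(s)=\int\log|s-z|\,d\tau(z)$. Under (A3), every nonnegative
measure $\mu_1\le\mu$ has a continuous potential. Moreover, if
$I\subset\Lambda$, $I/n\to\mu_1$ and $s_n\to s$, then
\begin{equation}\label{conv}
\frac1n\sum_{\lambda\in I}{}'\log|s_n-\lambda|\to U^{\mu_1}(s),
\end{equation}
where the prime omits a point of $I$ nearest to $s_n$. Indeed, the other
points are at distance at least $n^{-\kappa}/2$ from $s_n$. Those within
distance $\delta$ therefore contribute
$O(\delta^\beta\log(1/\delta)+n^{-\beta}\log n)$.

\begin{lemma}\label{reflect}
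Assume (A1) and (A3). Let $\sigma'>\sigma$, and suppose that the line
$\Re s=\sigma'$ has $\mu$-measure zero. Let $\mu_+$ be the part of $\mu$ to
the right of this line, and let $\mu_+^*$ be its mirror image in the line.
Then
\[
\liminf_{n\to\infty}\nu(\sigma)/n\ \ge\ |\mu_+|+|\min(\mu,\mu_+^*)|,
\]
where $|\cdot|$ denotes total mass.
\end{lemma}

Thus each slow pole costs one state, and the fast pole at its mirror image,
if there is one, costs another.

\begin{proof}
Let $f/h$ be a notch filter at level $\sigma$ of degree $\nu(\sigma)$, and
let $t=\lceil C\log n\rceil$ with $C$ large. The claimed bound is at most
$1$, so we may assume that $\nu(\sigma)+t<n$. Choose $I\subset\Lambda$ with
$\nu(\sigma)+t$ elements so as to maximize the modulus of the Vandermonde
determinant of $I$ divided by $\prod_{\lambda\in I}|h(\lambda)|$. Put
$a_I=\prod_{\lambda\in I}(s-\lambda)$. Exchanging one point shows that
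\begin{equation}\label{fekete}
\left|\frac{h(\lambda_i)\,a_I(\lambda_l)}
{h(\lambda_l)\,a_I'(\lambda_i)(\lambda_l-\lambda_i)}\right|\le1
\qquad(\lambda_i\in I,\ \lambda_l\notin I).
\end{equation}

Suppose that $\lambda_l\notin I$ and $\Re\lambda_l\ge\sigma'$. Lagrange
interpolation on $I$ of the polynomial $F_l$ from Lemma \ref{amp}, together
with (\ref{fekete}), gives $e^{ct}\le n^{\kappa+1}$, which is false. So $I$
contains all poles with real part at least $\sigma'$.

Expanding $h/a_I$ in partial fractions and using (\ref{fekete}), we find for
$\lambda_l\notin I$ that
\[
|h(s)|\,|a_I(\lambda_l)|\le4n\,|h(\lambda_l)|\,\frac{|a_I(s)|}{\dist(s,I)}.
\]
Take for $s$ the mirror image $\lambda_l^*$ of $\lambda_l$. Since the roots
of $h$ lie to the left of the line, $|h(\lambda_l^*)|\ge|h(\lambda_l)|$, and
$h$ drops out. Pass to a subsequence that realizes the lower limit and along
which $I/n\to\mu_1$. Then $\mu_+\le\mu_1\le\mu$, and (\ref{conv}) gives
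\begin{equation}\label{mirror}
U^{\mu_1}(s)\le U^{\mu_1}(s^*)\quad\text{on }\mathrm{supp}(\mu-\mu_1).
\end{equation}

Let $G(s,z)=\log|(s^*-z)/(s-z)|$ be the Green function of the half-plane
$\Re s<\sigma'$, and write $G\tau$ for the Green potential of $\tau$. With
$\mu_2=\mu_1-\mu_+$, inequality (\ref{mirror}) reads $G\mu_+^*\le G\mu_2$. Put
$\tau=\min(\mu,\mu_+^*)-\mu_2$. Its positive part $\tau^+$ is at most
$\mu-\mu_1$, so $G\tau\le0$ on the support of $\tau^+$. Elsewhere $G\tau$ is
subharmonic. It is continuous, and it vanishes on the boundary and at
infinity. By the maximum principle, $G\tau\le0$ throughout the half-plane.

For $x>0$, the integral of $G(\cdot,z)$ along the line $\Re s=\sigma'-x$ is
$2\pi\min(x,\sigma'-\Re z)$. Integrate $G\tau\le0$ along this line, divide by
$x$ and let $x\to0$. We find that the total mass of $\tau$ is at most zero.
Hence $|\mu_1|=|\mu_+|+|\mu_2|$ satisfies the claimed bound.
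\end{proof}

\begin{proof}[Proof of Theorem \ref{gaussthm}]
Let $\mu$ be the uniform probability measure on the unit disc. We use the
following known facts about $\mathbf A$.
\begin{itemize}
\item In probability, $\Lambda/n\to\mu$ \cite{TV}, and the spectral radius is
at most $1+o(1)$ \cite{Gem}.
\item With probability tending to one, every disc of radius $n^{-1/4}$
contains $O(\sqrt n)$ eigenvalues. This follows from the local circular law
\cite{Yin} and a union bound.
\item With probability tending to one, the smallest gap between eigenvalues
is at least $n^{-C}$, and the eigenvector condition number is at most $n^C$
\cite[Theorems 1.6 and 1.7]{BGKS}.
\end{itemize}
These give (A1) and (A3) on events whose probability tends to one.

Let $V$ be a matrix of unit eigenvectors, chosen in conjugate pairs. Then
$r_j=(\mathbf c^TV)_j(V^{-1}\mathbf b)_j$. The rows of $V^{-1}$ have norms
between $1$ and $n^C$. With probability tending to one, all
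$|(V^{-1}\mathbf b)_j|$ therefore lie between $n^{-2}$ and $n^C$. Given such
$\mathbf A$ and $\mathbf b$, the vector $\xi$ is the image of $\mathbf c$
under a linear map whose norm and inverse norm are at most $n^C$. So (A2)
holds conditionally, for a suitable constant $\kappa$.

By (\ref{main}) and the continuity of $\theta$, it now suffices to prove that
$\nu(\sigma)/n\to\theta(\sigma)$ for deterministic pole sets that satisfy
(A1), (A3) with this $\mu$, and $\max|\lambda_j|\le1+o(1)$.

If $\sigma'\ge0$ then $\mu_+^*\le\mu$. If $\sigma'\le0$ then
$\mu_+^*\ge\mu-\mu_+$. In both cases the bound in Lemma \ref{reflect} equals
$\theta(\sigma')$. Letting $\sigma'\downarrow\sigma$ gives the lower bound.

For the upper bound, monotonicity and $\nu\le n$ allow us to assume that
$0<\sigma<1$. Let $\Omega$ be the lens formed by the cap
$\{|s|\le1,\ \Re s\ge\sigma\}$ and its mirror image in the line
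$\Re s=\sigma$. It lies in the unit disc, and $\mu(\Omega)=\theta(\sigma)$. On
the cap define
\[
W(s)=\tfrac12(|s|^2-1)-\log|s|\ \ge0.
\]
Extend $W$ to $\Omega$ by reflection, and by zero outside $\Omega$. Both $W$
and its gradient vanish on the two arcs. Off the common chord, $\Delta W=2$ in
$\Omega$. Taking account of the jump of the normal derivative across the
chord, we obtain
\[
\frac{\Delta W}{2\pi}=\mu|_\Omega-\mu_0,\qquad
d\mu_0=\frac\sigma\pi\big(|s|^{-2}-1\big)\,|ds|\quad\text{on the chord}.
\]
The measure $\mu_0$ is nonnegative. Since $W$ has compact support,
$|\mu_0|=\theta(\sigma)$ and $W=U^{\mu|_\Omega}-U^{\mu_0}$.

Fix a small $\delta>0$. Let $f$ be the monic polynomial whose roots are the
poles within distance $\delta$ of $\Omega$. For large $n$ these include all
poles with real part at least $\sigma$. Let $h$ be a real monic polynomial
with roots on the chord and outside $\Lambda$, whose root counting measure
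divided by $n$ tends to $\mu_0$. Since $U^{\mu_0}$ is continuous,
$n^{-1}\log|h|\le U^{\mu_0}+o(1)$ uniformly on $|s|\le2$. Equality holds, up
to a uniform $o(1)$, at distance at least $\delta$ from the chord.

By (\ref{conv}), $n^{-1}\log|f'|$ at the roots of $f$, and $n^{-1}\log|f|$ at
the other poles, equal $U^{\mu|_\Omega}+O(\delta\log(1/\delta))+o(1)$,
uniformly. Now $W\ge0$ everywhere and $W=0$ outside $\Omega$. Thus $f/h$ is a
notch filter at level $\sigma+\varepsilon$ with error
$O(n\delta\log(1/\delta))+o(n)$ and degree at most
$(\theta(\sigma)+O(\delta)+o(1))n$. Apply Lemma \ref{amp} and let
$\delta\to0$. This gives
$\limsup\nu(\sigma+2\varepsilon)/n\le\theta(\sigma)$. Since $\sigma$ and
$\varepsilon$ are arbitrary and $\theta$ is continuous, the first assertion
follows.

The second assertion follows because $\theta$ is strictly decreasing on
$[0,1]$, and because the order of a controller can always be raised by
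multiplying $x$ and $y$ by a common factor with roots far to the left.
\end{proof}

\section{Root Clustering and Fragility}\label{cluster}

The design in \cite{HO} puts all the closed-loop poles at one point. For
large plants, clustering essentially all the assignable poles at a few points
is asymptotically optimal.

\begin{corollary}
Assume (A1) and (A2). With probability $1-O(1/n)$ there is a controller of
order $m\le m^*(\sigma)+O(n/\sqrt{\log n})$ such that
$\alpha(p)<\sigma+\varepsilon$ and at least $2m-O(\log n)$ roots of $p$ lie in
a set of $O(\log^4n)$ points.
\end{corollary}

\begin{proof}
Let $f/h$ be a notch filter of least degree at level $\sigma+\varepsilon/5$.
Move each root of $h$ that is within distance $\rho$ of a pole $\lambda_j$ to
$\lambda_j+\rho$. Move each root of modulus greater than $n^2$ to $-n^2$.
After rescaling, we have a notch filter at level $\sigma+2\varepsilon/5$ with
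error $O(1)$ and with $h$ monic. Every root $\zeta$ of $h$ now satisfies
$\log|\lambda_j-\zeta|=O(\log n)$ for all $j$.

If $h$ is not constant, draw $k=\lceil\log^4n\rceil$ of its roots
$\zeta_1,\dots,\zeta_k$ independently and uniformly, and replace $h$ by
\[
\prod_{i=1}^k\big((s-\zeta_i)(s-\bar\zeta_i)\big)^{\lfloor(\deg h)/2k\rfloor}.
\]
By Hoeffding's inequality, for some draw every $\log|h(\lambda_j)|$ changes by
$O(n/\sqrt{\log n})$. Lemma \ref{amp} removes this error at level
$\sigma+3\varepsilon/5$ without changing the denominator.

Now apply the construction of Section \ref{design}, with
$\sigma+\varepsilon$ and $\varepsilon/5$ in place of $\sigma$ and
$\varepsilon$. The factor $\omega$ in (\ref{pform}) has degree
$2m-O(\log n)$ and at most $2k+1$ distinct roots. If the construction falls
back on order $n-1$, place all the poles at one point. In both cases
Theorem \ref{lower} gives the bound on $m$.
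\end{proof}

Whatever the design, moving many poles has a price. If $\alpha(p)<\sigma$,
then $Q=ay/p$ is bounded and analytic in $\Re s\ge\sigma$. It vanishes at each
pole $\lambda_j$ in this half-plane, with derivative $1/r_j$. The classical
argument of dividing by a Blaschke product gives, for $\Re\lambda_j>\sigma$,
\[
\sup_{\Re s=\sigma}|Q(s)|\ \ge\ \frac{2(\Re\lambda_j-\sigma)}{|r_j|}
\prod_{i\ne j,\ \Re\lambda_i>\sigma}
\frac{|\lambda_j-\lambda_i^*|}{|\lambda_j-\lambda_i|},
\]
where $*$ denotes reflection in the line $\Re s=\sigma$. Under (A1) and
(\ref{res}), this is exponentially large in $n$ as soon as a fixed fraction
of the poles have real part at least $\sigma+\varepsilon$. In that case the
decay rate is exponentially sensitive to additive perturbations of the plant
that are bounded and analytic in $\Re s\ge\sigma$, for controllers of every
order.

\section{Concluding Remarks}\label{concl}

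Under (A1) and (A2), the least controller order for a given decay rate is
determined, within the errors in (\ref{main}), by a rational approximation
problem on the plant poles. We have solved that problem asymptotically for the
circular law. For general poles we do not have a closed formula, and
Lemma \ref{reflect} gives only a lower bound.

The randomness in (A2) cannot be dropped. The plant $s^{n-1}/(s^n-1)$ has all
residues equal to $1/n$. A large static gain sends one closed-loop pole to
$-\infty$ and the others to $0$, so $m^*(1/2)=0$. After the residues are
perturbed by noise of amplitude $n^{-\kappa}$, Theorem \ref{lower} shows that
$m^*(1/2)\ge cn$ with high probability, because a notch filter must vanish at
every slow pole. For the same reason our results do not cover undamped
mass-spring systems, whose residues obey exact symmetries. It would be
interesting to find the analogue of (\ref{main}) within that class, and for
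plants with several inputs and outputs.

Several of the tools are adapted from other settings. Weighted Fekete points
and the maximum principle for Green potentials are standard \cite{SaT}.
Potential theory was used in \cite{Kui,BGV} to determine which eigenvalues
are found by polynomial and rational Krylov methods, a question closely
related to the definition of $\nu$. The volume bound in Lemma \ref{shadow} is
a quantitative Sard argument in the style of Yomdin \cite{YC}. Step 2 of
Section \ref{design} is related to the spectral averaging of Aizenman and
Molchanov \cite{AM}. The lens of Section \ref{gauss} is a quadrature domain in
the sense of \cite{Sak}.

\end{document}
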